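\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[a4paper,margin=1.1in]{geometry}

\newcommand{\bbS}{\mathbb{S}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbG}{\mathbb{G}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\Pa}{\mathrm{Pa}}
\newcommand{\Bin}{\mathrm{Bin}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Heterogeneity in place of faithfulness:\\ sharp identifiability of the ordering shared by multiple DAGs}
\author{Claude}
\date{Autonomous unpublished manuscript}

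\begin{document}
\maketitle

\begin{abstract}
We study when the causal ordering shared by $K$ directed acyclic graph (DAG) models on $p$ variables is identifiable up to two permutations. Chang and Taskin gave a sufficient condition under faithfulness, and showed that $O(\log p)$ random DAGs satisfy it. We first replace their condition by a necessary and sufficient one. We then remove faithfulness for Gaussian models, allowing arbitrary nonzero edge weights that may be chosen after the graphs are drawn. For random DAGs with fixed edge probability $q$, the number of datasets required has two phase transitions. It is $\Theta(\log p)$ for $q<1/2$, it is $e^{\Theta(p)}$ for $1/2<q<2/3$, and no finite number suffices for $q\ge 2/3$. Uniformly over $q$ bounded away from $1/2$ from below, it is of order $q^{-2}+q^{-1}\log p$, with or without faithfulness, and this order is attained in polynomial time.
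\end{abstract}

\section{Introduction}

We consider $K$ observational datasets on the same $p$ variables. The $k$-th dataset follows a structural causal model with its own directed acyclic graph (DAG) $G^{(k)}$, and the graphs are linked only through an unknown causal ordering that all of them respect. Conditional independence relations determine at best the Markov equivalence class of a single DAG. Several different DAGs, however, may together determine almost the entire ordering.

\citet{ct} made this precise. Working under faithfulness, they showed that a joint order-based score has exactly two maximizers if each of $p-1$ specified edges is an essential arrow of some $G^{(k)}$. They also showed that $O(\log p)$ random DAGs of any fixed density meet this condition. Their result leaves two questions. The first is to find the exact condition, since essential arrows give only a superset of the maximizers. The second concerns faithfulness, whose quantitative versions are known to be restrictive \citep{uhler}. Their simulations suggest that joint estimation can withstand a few path cancellations \citep[Remark~2]{ct}, but they give no guarantee.

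We answer both questions. In their setting, we show that there are exactly two maximizers if and only if each of the same $p-1$ edges lies, in some dataset, in a suitable induced path on three nodes (Theorem~\ref{thm:exact}). This can happen when no graph has any essential arrow. For random DAGs, the criterion gives the exact threshold in $K$ (Corollary~\ref{cor:threshold}).

Our main results concern Gaussian models with no restriction on the nonzero edge weights. We construct a joint score that can be maximized in polynomial time. Under a condition on the graphs alone, it has the same two maximizers for every choice of weights, even if some datasets violate the common ordering (Theorem~\ref{thm:robust}). We then determine how many random DAGs any method needs (Theorem~\ref{thm:phase}). Below edge probability $1/2$, dropping faithfulness costs only a constant factor. Above $1/2$, exponentially many datasets are needed merely to tell the true ordering from its reverse. From $2/3$ on, identification is impossible.

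Other work on a shared ordering relies on further assumptions or has a different target. \citet{wang} obtain faster estimation rates for similar graphs. \citet{chen} recover the ordering when some of the datasets have equal error variances. \citet{li} remark that pooling can help overcome Markov equivalence. For a single DAG, faithfulness has been weakened by \citet{zhang} and \citet{raskutti}, under conditions that still restrict the parameters. Our algorithm removes one sink at a time using the zero patterns of marginal precision matrices, as \citet{squires} do for a single faithful distribution. The new ingredient is a count across datasets whose ranking of the true sink cannot be spoiled by cancellation. Our exponential lower bound realizes zero patterns near the identity matrix, a device used for Gaussian conditional independence structures by \citet{lnenicka} and \citet{boege}.

\section{Exact identifiability under joint order-based scores}\label{sec:exact}

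\subsection{Preliminary}

Throughout, $p\ge3$ and $[p]=\{1,\dots,p\}$. An ordering $\sigma\in\bbS^p$ lists the nodes as $(\sigma(1),\dots,\sigma(p))$, and $\sigma^\dagger$ is the same list with its first two entries exchanged. Let $\cG_p^\sigma$ be the set of DAGs whose edges all point forward in $\sigma$. We write $\cE(G)$ for the Markov equivalence class of $G$, and $\cL^\cup(\cE(G))$ for the set of $\sigma$ with $\cG_p^\sigma\cap\cE(G)\neq\emptyset$. An essential arrow is a directed edge common to all members of $\cE(G)$.

The common ordering assumption states that $G^{(1)},\dots,G^{(K)}\in\cG_p^{\sigma^*}$ for some $\sigma^*$. We label the nodes so that $\sigma^*=(1,\dots,p)$; no procedure below uses this labeling. The random DAG model $\bbG(\sigma,q)$ includes each edge pointing forward in $\sigma$ independently with probability $q\in(0,1)$. The letters $c$ and $C$, when used as constants, are positive and universal, and may change from line to line.

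Following \citet{ct}, a score $\psi^{(k)}:\bbS^p\to\mathbb R$ is \emph{score equivalent} if its set of maximizers is $\cL^\cup(\cE(G^{(k)}))$. Under faithfulness, an example is the sparsest permutation score, which is minus the number of edges in the minimal I-map for $\sigma$. A \emph{joint order-based score} is $\Psi=F(\psi^{(1)},\dots,\psi^{(K)})$, where each $\psi^{(k)}$ is score equivalent and $F$ is strictly increasing in each coordinate. Since $\sigma^*$ maximizes all the $\psi^{(k)}$ at once,
\begin{equation}\label{eq:argmax}
\arg\max\Psi=\bigcap_{k=1}^K\cL^\cup(\cE(G^{(k)})).
\end{equation}
Let
\[
E_{\max}=\{1\to3\}\cup\{j\to j+1:2\le j\le p-1\}.
\]
Theorem~1 of \citet{ct} states that $\arg\max\Psi=\{\sigma^*,\sigma^{*\dagger}\}$ if every edge of $E_{\max}$ is an essential arrow of some $G^{(k)}$.

\subsection{A necessary and sufficient condition}

An edge need not be essential to constrain the ordering. An induced path $a\to u\to v$ can be reversed, but no equivalent DAG allows $u$ to come after both $a$ and $v$.

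\begin{definition}[Locked edge]
Let $G\in\cG_p^{\sigma^*}$, and let $a,u<v$ be distinct nodes. We say that $a$ \emph{locks} $u\to v$ in $G$ if $u\to v\in G$ and $a$ is adjacent to exactly one of $u$ and $v$. An edge is \emph{locked} in $G$ if some node locks it.
\end{definition}

An edge $j\to j+1$ of $G$ is locked exactly when it is not covered in the sense of \citet{chickering}.

\begin{theorem}\label{thm:exact}
Under the common ordering assumption, let $\Psi$ be any joint order-based score. Then $\arg\max\Psi=\{\sigma^*,\sigma^{*\dagger}\}$ if and only if every edge of $E_{\max}$ is locked in at least one of $G^{(1)},\dots,G^{(K)}$.
\end{theorem}
\begin{proof}
See Section~\ref{pf:exact} in the supplement.
\end{proof}

An edge of $E_{\max}$ that is essential in $G$ is locked in $G$, by Lemma~\ref{lem:lock}(ii) in the supplement. Hence Theorem~\ref{thm:exact} contains the result of \citet{ct}. The improvement is strict for every $p$.

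\begin{example}[No essential arrows]
Let $G^{(1)}$ be $1\to2\to3\to\cdots\to p$, and let $G^{(2)}$ be $2\leftarrow1\to3\to\cdots\to p$. Both are paths without v-structures, so neither has an essential arrow. In $G^{(1)}$, node $j-1$ locks $j\to j+1$ for each $j\ge2$. In $G^{(2)}$, node $2$ locks $1\to3$. Thus $\Psi$ has two maximizers, although essential arrows exclude none of the $p!$ orderings.
\end{example}

\begin{corollary}\label{cor:threshold}
Draw $G^{(1)},\dots,G^{(K)}$ independently from $\bbG(\sigma^*,q)$, and let $P_K$ be the probability that $\arg\max\Psi=\{\sigma^*,\sigma^{*\dagger}\}$. Then
\[
0\le\{1-(1-q)^K\}^{p-1}-P_K\le\frac{K}{1-q}\{1-2q^2(1-q)\}^{K-1}.
\]
In particular, if $q$ is fixed, $p\to\infty$ and $p(1-q)^K\to x\in[0,\infty]$, then $P_K\to e^{-x}$.
\end{corollary}
\begin{proof}
See Section~\ref{pf:threshold} in the supplement.
\end{proof}

The threshold is therefore $K=\log p/|\log(1-q)|$, with a window of bounded width. The sufficient bound in the proof of Proposition~4 of \citet{ct} has $|\log\{1-q^2(1-q)\}|$ in the denominator. For $q=0.1$, the two are about $9.5\log p$ and $111\log p$.

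\section{Identifiability without faithfulness for Gaussian DAG models}\label{sec:gauss}

\subsection{Model specification}

For a DAG $G$, let $\cN(G)$ be the set of covariance matrices of the models
\[
\sX_v=\sum_{u\in\Pa_v(G)}B_{uv}\sX_u+\varepsilon_v,\qquad \varepsilon_v\sim N(0,\omega_v)\text{ independently for }v\in[p],
\]
where $\omega_v>0$, and $B_{uv}\ne0$ if and only if $u\to v\in G$. Nothing else is assumed, so $\cN(G)$ includes unfaithful distributions.

For a positive definite $\Sigma$ and $S\subseteq[p]$, put $\Theta^S=(\Sigma_{SS})^{-1}$. The minimal I-map $G_\sigma(\Sigma)$ is the unique $G\in\cG_p^\sigma$ with $\Sigma\in\cN(G)$. It is obtained by regressing each variable on its predecessors. That is, with $v=\sigma(j)$ and $S=\{\sigma(1),\dots,\sigma(j)\}$,
\begin{equation}\label{eq:imap}
\Pa_v(G_\sigma(\Sigma))=\{u\in S\setminus\{v\}:\Theta^S_{uv}\neq0\}.
\end{equation}

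Without faithfulness, the usual scores can fail even when all of $E_{\max}$ is essential. Take $p=3$, one dataset with graph $1\to3\leftarrow2$, and two datasets with complete graphs and $\mathrm{Cov}(\sX_2,\sX_3)=0$. The minimal I-maps have eight edges in total under $\sigma^*$, but only seven under $(2,3,1)$.

\subsection{A joint score that withstands path cancellation}\label{subsec:score}

Given $\Sigma^{(1)},\dots,\Sigma^{(K)}$, a set $S$ with $|S|\ge3$, and $v\in S$, define
\[
M(v,S)=\max_{a,b\in S\setminus\{v\},\ a\ne b}\bigl|\{k:\Theta^{(k),S}_{va}\ne0\text{ and }\Theta^{(k),S}_{vb}\neq0\}\bigr|.
\]
By \eqref{eq:imap}, this is the largest number of datasets in which one pair of nodes would both be parents of $v$, if $v$ were placed last in $S$. Our score is
\begin{equation}\label{eq:score}
\Psi_\circ(\sigma)=-\sum_{j=3}^p(K+1)^j\,M\bigl(\sigma(j),\{\sigma(1),\dots,\sigma(j)\}\bigr).
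\end{equation}
Unlike the scores of Section~\ref{sec:exact}, it compares parent sets across datasets. The associated \emph{greedy rule} starts from $S=[p]$, places a minimizer of $M(\cdot,S)$ in the last vacant position, deletes it from $S$, and repeats until two nodes remain. It takes $O(Kp^4)$ arithmetic operations.

We allow some datasets to be arbitrary. Let $I\subseteq[K]$ be an unknown set such that $G^{(k)}\in\cG_p^{\sigma^*}$ for $k\in I$, and let $\ell=K-|I|$. For $3\le j\le p$ and $v<j$, let $a(v,j)$ be the largest element of $[j-1]\setminus\{v\}$, and put
\begin{align*}
m_j&=\max_{a<b<j}\bigl|\{k\in I:a,b\in\Pa_j(G^{(k)})\}\bigr|,\\
w_{vj}&=\bigl|\{k\in I:a(v,j)\text{ locks }v\to j\text{ in }G^{(k)}\}\bigr|.
\end{align*}
Both quantities depend only on the graphs.

\begin{theorem}\label{thm:robust}
Suppose that
\begin{equation}\label{eq:cond}
w_{vj}>m_j+\ell\qquad\text{for all }3\le j\le p\text{ and }v<j.
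\end{equation}
Then, for all $\Sigma^{(k)}\in\cN(G^{(k)})$, $k\in I$, and all positive definite $\Sigma^{(k)}$, $k\notin I$,
\[
\arg\max\Psi_\circ=\{\sigma^*,\sigma^{*\dagger}\},
\]
and the greedy rule returns one of these two orderings.
\end{theorem}
\begin{proof}
See Section~\ref{pf:robust} in the supplement.
\end{proof}

In a random DAG, two given nodes are both parents of $j$ with probability $q^2$, while a given node locks a given edge with probability $2q^2(1-q)$. The second probability is larger exactly when $q<1/2$.

\begin{proposition}\label{prop:random}
Let $q<1/2$ and $\epsilon\in(0,1)$, and draw $G^{(k)}$, $k\in I$, independently from $\bbG(\sigma^*,q)$. If
\[
|I|\ge\frac{36\log(p^3/\epsilon)}{q^2(1-2q)^2}\qquad\text{and}\qquad \ell\le\frac{q^2(1-2q)}3|I|,
\]
then \eqref{eq:cond} holds with probability at least $1-\epsilon$.
\end{proposition}
\begin{proof}
See Section~\ref{pf:random} in the supplement.
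\end{proof}

The exact zero tests can be replaced by tests on data. This needs a lower bound on the true edge weights only, and none on the regression coefficients under other orderings.

\begin{corollary}\label{cor:sample}
In the setting of Theorem~\ref{thm:robust}, suppose that for each $k\in I$ the edge weights have absolute value at least $\beta\in(0,1]$ and $\Sigma^{(k)}$ has condition number at most $\kappa$. Put $\lambda=\beta^2/\kappa$. In the definition of $M$, declare an entry nonzero when the corresponding sample partial correlation exceeds $\lambda/2$ in absolute value. If every dataset consists of at least $p+C\lambda^{-2}\log(Kp/\epsilon)$ independent observations, then the conclusions of Theorem~\ref{thm:robust} hold with probability at least $1-\epsilon$.
\end{corollary}
\begin{proof}
See Section~\ref{pf:sample} in the supplement.
\end{proof}

\subsection{Phase transitions in the number of datasets}\label{subsec:phase}

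We now show that the boundary $q=1/2$ is intrinsic to the problem. A \emph{rule} is any map from $K$-tuples of covariance matrices to $\bbS^p$, and it may depend on $q$. It \emph{recovers} $\sigma$ from $(G^{(1)},\dots,G^{(K)})$ if its output lies in $\{\sigma,\sigma^\dagger\}$ for every choice of $\Sigma^{(k)}\in\cN(G^{(k)})$, $k\in[K]$.

\begin{definition}[Required number of datasets]
Let $K^*(p,q)$ be the least $K$ for which there is a rule that, for every $\sigma\in\bbS^p$, recovers $\sigma$ with probability at least $0.9$ from $K$ independent draws from $\bbG(\sigma,q)$. If there is no such $K$, let $K^*(p,q)=\infty$.
\end{definition}

\begin{theorem}\label{thm:phase}
For every $p\ge3$, the following hold.
\begin{itemize}
\item[(1)] If $0<q<1/2$, then
\[
c\Bigl(\frac1{q^2}+\frac{\log p}q\Bigr)\le K^*(p,q)\le\frac{C}{(1-2q)^2}\Bigl(\frac1{q^2}+\frac{\log p}q\Bigr).
\]
The upper bound is attained by a polynomial-time rule. The lower bound holds even if only faithful distributions are allowed.
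\item[(2)] If $1/2<q<2/3$, then
\[
\frac{2}{5p^2}\exp\Bigl\{\frac{(2q-1)^4p}{16}\Bigr\}\le K^*(p,q)\le\frac{C\log p}{(2-3q)^2(1-q)^{6p}}.
\]
\item[(3)] If $2/3\le q<1$, then $K^*(p,q)=\infty$.
\end{itemize}
\end{theorem}
\begin{proof}
See Section~\ref{pf:phase} in the supplement.
\end{proof}

Under faithfulness, $\Theta(\log p)$ datasets suffice at every fixed $q$ by Corollary~\ref{cor:threshold}, so both transitions are caused by cancellation. Part (1) also covers sparse graphs. At the density $q=3/(2p-2)$ used in the simulations of \citet{ct}, the number of datasets needed to reach two orderings is of order $p^2$.

The lower bounds in (2) and (3) come from the following couplings. Call two DAGs $G$ and $H$ \emph{confusable} if $\cN(G)\cap\cN(H)\ne\emptyset$.

\begin{proposition}\label{prop:swap}
Let $q\ge2/3$, and let $\tau$ be obtained from $\sigma^*$ by exchanging any two consecutive nodes. There is a coupling of $G\sim\bbG(\sigma^*,q)$ and $H\sim\bbG(\tau,q)$ under which $G$ and $H$ are always confusable.
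\end{proposition}
\begin{proof}
See Section~\ref{pf:swap} in the supplement.
\end{proof}

\begin{proposition}\label{prop:reverse}
Let $q>1/2$ and $\tau=(p,p-1,\dots,1)$. There is a coupling of $G\sim\bbG(\sigma^*,q)$ and $H\sim\bbG(\tau,q)$ under which $G$ and $H$ are confusable with probability at least $1-2p^2\exp\{-(2q-1)^4p/16\}$.
\end{proposition}
\begin{proof}
See Section~\ref{pf:reverse} in the supplement.
\end{proof}

The idea behind Proposition~\ref{prop:reverse} is that, for $q>1/2$, the graphs can be coupled so that no pair of nodes is nonadjacent in both. Each entry of the precision matrix then has at most one equation to satisfy, and the system can be solved near the identity. The difficulty is that the equations may force unwanted zeros on pairs that join the two ends of the ordering. The proof detects these forced zeros one at a time and adjusts the coupling to them, without changing the law of either graph.

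\begin{remark}[Scope]
At $q=1/2$, the proofs give $c\log p\le K^*(p,1/2)\le e^{Cp}$, and we do not determine the order. The construction in Proposition~\ref{prop:reverse} may use very small edge weights, so it gives no lower bound under a beta-min condition. Corollary~\ref{cor:sample} requires more observations than variables. Finally, the guarantees of this section are for the rules constructed here, and we do not claim them for the posterior distribution of \citet{ct}.
\end{remark}

\newpage
\appendix
\renewcommand{\thesubsection}{\thesection\arabic{subsection}}
\renewcommand{\thelemma}{A\arabic{lemma}}
\renewcommand{\theequation}{A\arabic{equation}}
\setcounter{equation}{0}
\begin{center}\LARGE Supplementary material\end{center}

\section{Proofs}

\subsection{Preliminary definitions and lemmas}

\noindent\textbf{Markov equivalence and triples.}
Two DAGs are Markov equivalent exactly when their skeletons and v-structures agree \citep{verma}. Orient the skeleton of $G\in\cG_p^{\sigma^*}$ according to $\sigma$. This shows that $\sigma\in\cL^\cup(\cE(G))$ if and only if the following holds.
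\begin{quote}
($\star$) For every induced path $x-y-z$ in the skeleton of $G$, the center $y$ is the last of the three nodes in $\sigma$ if and only if it is the last in $\sigma^*$.
\end{quote}
For $e=(j\to j+1)\in E_{\max}$, let $\tau_e$ be $\sigma^*$ with $j$ and $j+1$ exchanged. For $e=(1\to3)$, let $\tau_e=(2,3,1,4,\dots,p)$. In both cases $\tau_e$ reverses $e$, and $\tau_e\notin\{\sigma^*,\sigma^{*\dagger}\}$.

\begin{lemma}\label{lem:lock}
Let $G\in\cG_p^{\sigma^*}$.
\begin{itemize}
\item[(i)] If $a$ locks $u\to v$ in $G$ and $\sigma\in\cL^\cup(\cE(G))$, then $u$ is not the last of $\{a,u,v\}$ in $\sigma$.
\item[(ii)] If $e\in E_{\max}$ is not locked in $G$, then $\tau_e\in\cL^\cup(\cE(G))$.
\end{itemize}
\end{lemma}
\begin{proof}
For distinct $a,u<v$, node $a$ locks $u\to v$ exactly when $\{a,u,v\}$ induces a path with center $u$ or $v$.

(i) If the center is $v$, then $v$ is last in $\sigma$ by ($\star$). If the center is $u$, then $u$ is not last in $\sigma$ by ($\star$).

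(ii) Write $e=(u\to v)$. The only triples whose last node differs between $\sigma^*$ and $\tau_e$ are $\{a,u,v\}$ with $a<v$, and there the last node changes from $v$ to $u$. So ($\star$) can fail only if such a triple induces a path with center $u$ or $v$.
\end{proof}

\noindent\textbf{Entries that cannot cancel.}
Let $G\in\cG_p^{\sigma^*}$ and $\Sigma\in\cN(G)$. We have $\Sigma^{-1}=(I_p-B)\,\mathrm{diag}(\omega)^{-1}(I_p-B)^\top$, and the first $j$ variables satisfy the first $j$ structural equations. Hence, for $u<v\le j$,
\begin{equation}\label{eq:prec}
\Theta^{[j]}_{uv}=-\frac{B_{uv}}{\omega_v}+\sum_{i=v+1}^j\frac{B_{ui}B_{vi}}{\omega_i}.
\end{equation}

\begin{lemma}\label{lem:nocancel}
Suppose that $a$ locks $v\to j$ in $G$, and that $a$ and $v$ have no common child in $[j-1]$. Then formula \eqref{eq:prec} has exactly one nonzero term for each of $\Theta^{[j]}_{vj}$ and $\Theta^{[j]}_{va}$. In particular, both entries are nonzero.
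\end{lemma}
\begin{proof}
The first entry is $-B_{vj}/\omega_j$. For the second, only two terms can be nonzero: the term of an edge between $a$ and $v$, and $B_{aj}B_{vj}/\omega_j$. Exactly one of them is nonzero, because $a$ is adjacent to exactly one of $v$ and $j$.
\end{proof}

The assumption on common children is automatic if $j-1\in\{a,v\}$.

\medskip
\noindent\textbf{Algebraic independence.}
The leading form of a nonzero power series is its nonzero homogeneous part of lowest degree. We use the following standard fact.

\begin{lemma}\label{lem:alg}
Let $f_1,\dots,f_m$ be nonzero real analytic functions near the origin that vanish at the origin, with leading forms $\bar f_1,\dots,\bar f_m$. If the Jacobian of $(\bar f_1,\dots,\bar f_m)$ has rank $m$ at some point, then $P(f_1,\dots,f_m)\not\equiv0$ for every nonzero polynomial $P$.
\end{lemma}
\begin{proof}
Give the $i$-th variable of $P$ the weight $\deg\bar f_i$. Let $\bar P$ collect the monomials of $P$ of lowest weight, say $d$. The part of degree $d$ in $P(f_1,\dots,f_m)$ is $\bar P(\bar f_1,\dots,\bar f_m)$. It is nonzero because the image of $(\bar f_1,\dots,\bar f_m)$ contains an open set.
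\end{proof}

\noindent\textbf{Tail bounds.}
Chernoff's inequality states that a binomial variable $Y$ with mean at most $\mu$ satisfies
\begin{equation}\label{eq:upper}
\bbP\{Y\ge(1+\delta)\mu\}\le e^{-\delta^2\mu/3},\qquad0<\delta\le1.
\end{equation}
For independent nonnegative $Y_k$ and $t>0$, \citet{maurer} proved that
\begin{equation}\label{eq:lower}
\bbP\Bigl(\sum_kY_k\le\sum_k\bbE Y_k-t\Bigr)\le\exp\Bigl(-\frac{t^2}{2\sum_k\bbE Y_k^2}\Bigr).
\end{equation}

\subsection{Proofs in Section~\ref{sec:exact}}

\subsubsection{Proof of Theorem~\ref{thm:exact}}\label{pf:exact}

Every triple has the same last node in $\sigma^*$ and in $\sigma^{*\dagger}$. By ($\star$) and \eqref{eq:argmax}, both orderings are maximizers. If some $e\in E_{\max}$ is locked in none of the graphs, then $\tau_e$ is a third maximizer by Lemma~\ref{lem:lock}(ii).

Conversely, suppose that every edge of $E_{\max}$ is locked in some graph, and let $\sigma$ be a maximizer. We show by induction on $j\ge3$ that $j$ is the last node of $[j]$ in $\sigma$. The edge $1\to3$ can be locked only by $2$, and $2\to3$ only by $1$. By Lemma~\ref{lem:lock}(i), neither $1$ nor $2$ is the last of $[3]$, which settles $j=3$. Assume the claim for $j<p$, and let $a<j$ lock $j\to j+1$ in some graph. Node $j$ comes after $a$ but is not the last of $\{a,j,j+1\}$. So $j+1$ comes after $j$, and hence after all of $[j]$. This completes the induction and gives $\sigma\in\{\sigma^*,\sigma^{*\dagger}\}$. \qed

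\subsubsection{Proof of Corollary~\ref{cor:threshold}}\label{pf:threshold}

The probability that every edge of $E_{\max}$ is present in some graph is $\{1-(1-q)^K\}^{p-1}$. By Theorem~\ref{thm:exact}, this is at least $P_K$.

Put $\vartheta=1-2q(1-q)$. Given that $u\to v\in E_{\max}$ is present in a graph, each of the $v-2$ eligible nodes locks it independently with probability $1-\vartheta$. The probability that this edge is present in some graph but locked in none is therefore
\[
(1-q+q\vartheta^{v-2})^K-(1-q)^K\le Kq\vartheta^{v-2}(1-q+q\vartheta)^{K-1}.
\]
Each $v\ge3$ is the head of at most two edges of $E_{\max}$, and $2q\sum_{v\ge3}\vartheta^{v-2}\le1/(1-q)$. Summing over the edges gives the second inequality.

If $x<\infty$, then $K\to\infty$ and the error term vanishes, so $P_K\to e^{-x}$. If $x=\infty$, the first inequality gives $P_K\to0$. \qed

\subsection{Proofs in Section~\ref{subsec:score}}

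\subsubsection{Proof of Theorem~\ref{thm:robust}}\label{pf:robust}

Fix $j\ge3$ and $v<j$. For $k\in I$ and $a<j$, we have $\Theta^{(k),[j]}_{ja}\ne0$ exactly when $a\to j\in G^{(k)}$. Thus $M(j,[j])\le m_j+\ell$. Since $j-1\in\{v,a(v,j)\}$, Lemma~\ref{lem:nocancel} applies to every graph counted by $w_{vj}$. Using the pair $\{a(v,j),j\}$ in the definition of $M(v,[j])$, we obtain
\begin{equation}\label{eq:gap}
M(j,[j])\le m_j+\ell<w_{vj}\le M(v,[j]).
\end{equation}
Hence the greedy rule removes $p,p-1,\dots,3$ in this order.

Clearly $\Psi_\circ(\sigma^*)=\Psi_\circ(\sigma^{*\dagger})$. For any other $\sigma$, let $j\ge3$ be the largest index with $\sigma(j)\ne j$. The terms of \eqref{eq:score} beyond $j$ agree for $\sigma$ and $\sigma^*$, and $\{\sigma(1),\dots,\sigma(j)\}=[j]$. As $M$ takes integer values in $[0,K]$, inequality \eqref{eq:gap} gives
\[
\Psi_\circ(\sigma^*)-\Psi_\circ(\sigma)\ge(K+1)^j-K\sum_{i=3}^{j-1}(K+1)^i>0.
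\]
This proves the theorem. \qed

\subsubsection{Proof of Proposition~\ref{prop:random}}\label{pf:random}

Put $\eta=1-2q$ and $\mu=|I|q^2$. Each count in the definition of $m_j$ is binomial with mean $\mu$. By \eqref{eq:upper}, it exceeds $(1+\eta/3)\mu$ with probability at most $e^{-\eta^2\mu/27}$. Each $w_{vj}$ is binomial with mean $2(1-q)\mu=(1+\eta)\mu\le2\mu$. By \eqref{eq:lower}, it is at most $(1+2\eta/3)\mu$ with probability at most $e^{-\eta^2\mu/36}$. There are at most $p^3$ such events, so their union has probability at most $\epsilon$. Outside it, $w_{vj}-m_j>\eta\mu/3\ge\ell$. \qed

\subsubsection{Proof of Corollary~\ref{cor:sample}}\label{pf:sample}

Fix $k\in I$ and omit it from the notation. We have $\omega_i\le\lambda_{\max}(\Sigma)$ and $\Theta^{[j]}_{ii}\le1/\lambda_{\min}(\Sigma)$. The two entries in Lemma~\ref{lem:nocancel} have absolute value at least $\beta^2/\lambda_{\max}(\Sigma)$, so the corresponding partial correlations have absolute value at least $\lambda$. The proof of \eqref{eq:gap} uses only these entries and the exact zeros of $\Theta^{[j]}$, and the rest of that proof uses only \eqref{eq:gap}. It therefore suffices to estimate the partial correlations associated with $\Theta^{[3]},\dots,\Theta^{[p]}$ with error less than $\lambda/2$.

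For $n$ observations with known mean zero, such a sample partial correlation is distributed as the sample correlation of $n-j+2$ centered bivariate normal observations with unit variances, whose correlation is the population partial correlation \citep{fisher}. If the three sample second moments are within $\lambda/5$ of their means, the error in the correlation is at most $2\lambda/5$. By Bernstein's inequality, this fails with probability at most $6e^{-c(n-p)\lambda^2}$. A union bound over at most $Kp^3$ partial correlations completes the proof. \qed

\subsection{Proofs in Section~\ref{subsec:phase}}

\subsubsection{Proof of Proposition~\ref{prop:swap}}\label{pf:swap}

Let $\tau$ exchange $j$ and $j+1$. Give every other node the same random parent set in $G$ and $H$, and the same structural equation. With probability $1-q$, leave $j$ and $j+1$ nonadjacent, draw their parents from $[j-1]$ as usual, and take $H=G$.

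Otherwise, put $j\to j+1$ in $G$ and $j+1\to j$ in $H$. Write $\sX'=(\sX_1,\dots,\sX_{j-1})$, and let $\varepsilon,\varepsilon'$ be independent standard normal errors. The equations
\[
\sX_j=\alpha^\top\sX'+\varepsilon,\qquad\sX_{j+1}=\gamma^\top\sX'+\sX_j+\varepsilon'
\]
are equivalent to
\[
\sX_{j+1}=(\alpha+\gamma)^\top\sX'+(\varepsilon+\varepsilon'),\qquad
\sX_j=\tfrac12(\alpha-\gamma)^\top\sX'+\tfrac12\sX_{j+1}+\tfrac12(\varepsilon-\varepsilon'),
\]
and the new errors are again independent. Read the parents of $j$ and $j+1$ in $G$ from the first system, and in $H$ from the second. The two graphs are then confusable.

Draw $(\alpha_a,\gamma_a)$ independently for $a<j$ according to the table below. Its last two rows give the indicators of $a\to j$ and $a\to j+1$.
\begin{center}\small
\begin{tabular}{lcccccc}
\toprule
$(\alpha_a,\gamma_a)$&$(0,0)$&$(1,0)$&$(0,1)$&$(1,-1)$&$(1,1)$&$(2,1)$\\
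\midrule
probability&$(1-q)^2$&$q(1-q)$&$q(1-q)$&$q(1-q)$&$q(1-q)$&$q(3q-2)$\\
edges in $G$&00&10&01&11&11&11\\
edges in $H$&00&11&11&10&01&11\\
\bottomrule
\end{tabular}
\end{center}
The probabilities are nonnegative because $q\ge2/3$. Since $2q(1-q)+q(3q-2)=q^2$, the two indicators are independent Bernoulli$(q)$ variables in each graph. Hence $G$ and $H$ have the required laws. \qed

\subsubsection{Proof of Proposition~\ref{prop:reverse}}\label{pf:reverse}

Put $s=2q-1$ and $r=\lfloor s^2p/4\rfloor$. The claim is trivial if $r=0$, so assume $r\ge1$. Let $A$ consist of the first $r$ nodes, $Z$ of the last $r$ nodes, and $W$ of the remaining nodes. We write $e=uv$ for the pair $\{u,v\}$ with $u<v$, and call it a \emph{corner pair} if $u\in A$ and $v\in Z$. The graphs are specified by their adjacency indicators $G_e$ and $H_e$.

\medskip
\noindent\textbf{Step 1: coordinates.}
Let $\Theta$ be a symmetric matrix with unit diagonal and small off-diagonal entries $\theta=(\theta_e)$, and let $\Sigma=\Theta^{-1}$. For $e=uv$, put $U=[u-1]$ and $V=\{v+1,\dots,p\}$, and define
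\[
R_e=\Theta_{uV}\Theta_{VV}^{-1}\Theta_{Vv},\qquad L_e=\Theta_{uU}\Theta_{UU}^{-1}\Theta_{Uv},\qquad g_e=\theta_e-R_e,\qquad h_e=\theta_e-L_e.
\]
Here $R_e=0$ if $V$ is empty, and $L_e=0$ if $U$ is empty. By the Schur complement formula, $g_e=\Theta^{[v]}_{uv}$ and $h_e=\Theta^{\{u,\dots,p\}}_{uv}$. By \eqref{eq:imap}, we have $\Sigma\in\cN(G)\cap\cN(H)$ if, for all $e$,
\begin{equation}\label{eq:goal}
g_e\ne0\iff G_e=1,\qquad\qquad h_e\neq0\iff H_e=1.
\end{equation}
The functions $R_e$ and $L_e$ are rational and regular at the origin, with
\begin{equation}\label{eq:quad}
R_e=\sum_{i>v}\theta_{ui}\theta_{vi}+O(\|\theta\|^3),\qquad L_e=\sum_{i<u}\theta_{iu}\theta_{iv}+O(\|\theta\|^3).
\end{equation}
We record which entries they involve.
\begin{itemize}
\item If $e\subseteq Z$, then $R_e$ involves only pairs within $Z$ whose larger endpoint exceeds $v$.
\item If $e\subseteq A$, then $L_e$ involves only pairs within $A$ whose smaller endpoint is below $u$.
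\item If $e$ is a corner pair, then $R_e$ and $L_e$ involve only pairs within $A$, pairs within $Z$, and corner pairs $u'v'$ with $v'-u'>v-u$.
\end{itemize}

\noindent\textbf{Step 2: the coupling.}
Give each pair an independent label $(\xi_e,\zeta_e)$, equal to $(0,1)$, $(1,0)$ or $(1,1)$ with probabilities $1-q$, $1-q$ and $s$. Each coordinate is Bernoulli$(q)$. Set $G_e=\xi_e$ for all pairs, and $H_e=\zeta_e$ for all pairs that are not corner pairs.

To define $H$ on the corner pairs, we assign to every $e\subseteq A\cup Z$ a rational function $\tilde\theta_e$ of formal indeterminates $x=(x_f)$. We write $\tilde R_e$ and $\tilde L_e$ for the results of substituting previously assigned functions into $R_e$ and $L_e$. First set
\[
\tilde\theta_e=\tilde R_e+G_ex_e\quad(e\subseteq Z),\qquad\qquad\tilde\theta_e=\tilde L_e+H_ex_e\quad(e\subseteq A),
\]
in decreasing order of $v$ and in increasing order of $u$, respectively. Then process the corner pairs in a fixed order in which $v-u$ is nonincreasing. Call the current pair $e$ \emph{tied} if $\tilde R_e=\tilde L_e$ as rational functions, and set
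\[
H_e=\begin{cases}\xi_e&\text{if $e$ is tied},\\ \zeta_e&\text{otherwise},\end{cases}
\qquad\qquad
\tilde\theta_e=\begin{cases}\tilde R_e&\text{if }G_e=0,\\ \tilde L_e&\text{if }G_e=1,\ H_e=0,\\ x_e&\text{if }G_e=H_e=1.\end{cases}
\]
The recursion is well defined by Step 1. By induction, all these functions are regular at $x=0$ and vanish there.

Reveal the labels of the non-corner pairs first, and then those of the corner pairs in the order of processing. Whether $e$ is tied depends only on earlier labels. Hence each $H_e$ is Bernoulli$(q)$ conditionally on all earlier labels. It follows that $H\sim\bbG(\tau,q)$, and clearly $G\sim\bbG(\sigma^*,q)$.

Let $\cF=\{e:G_e=H_e=1\}$. It contains the set $\cF_0$ of pairs labeled $(1,1)$. A pair outside $\cF$ is either a tied corner pair with $G_e=H_e=0$, or has exactly one of $G_e,H_e$ equal to $1$ and is not tied.

\medskip
\noindent\textbf{Step 3: a likely event.}
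View $\cF_0$ as a random undirected graph with edge probability $s$, and consider two conditions.
\begin{itemize}
\item[(a)] Every non-corner pair $uv$ has a common $\cF_0$-neighbor outside $\{u,\dots,v\}$.
\item[(b)] Every pair within $A$ or within $Z$ has at least $r$ common $\cF_0$-neighbors in $W$.
\end{itemize}
A non-corner pair has $u-1\ge r$ or $p-v\ge r$, so it violates (a) with probability at most $(1-s^2)^r\le\exp(1-s^4p/4)$. The count in (b) is binomial with mean $s^2(p-2r)\ge s^2p/2\ge2r$. By \eqref{eq:lower}, it is below $r$ with probability at most $\exp(-s^2p/16)$. So (a) and (b) hold with probability at least $1-2p^2\exp(-s^4p/16)$. We fix labels for which they hold, and find $\theta$ satisfying \eqref{eq:goal}.

\medskip
\noindent\textbf{Step 4: imposing the zeros.}
For $t\in\mathbb R^{\cF}$, impose one equation for each pair:
\begin{equation}\label{eq:system}
\theta_e=t_e\ \text{ if }e\in\cF,\qquad g_e=0\ \text{ if }G_e=0,\qquad h_e=0\ \text{ if }G_e=1,\ H_e=0.
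\end{equation}
By \eqref{eq:quad}, the Jacobian of the left sides at $\theta=0$ is the identity. The analytic inverse function theorem gives a real analytic solution $\theta(t)$ with $\theta(0)=0$ on a small ball, on which $\Theta(t)$ is positive definite. From now on, all quantities are functions of $t$. With the convention $t_e=0$ for $e\notin\cF$, we have $\theta_e=t_e+O(\|t\|^2)$ for every $e$. Therefore
\begin{equation}\label{eq:Q}
g_e-h_e=L_e-R_e=Q_e+O(\|t\|^3),\qquad Q_{uv}=\sum_{i<u}t_{iu}t_{iv}-\sum_{i>v}t_{ui}t_{vi}.
\end{equation}
The monomials of $Q_e$ are distinct, so (a) gives $Q_e\not\equiv0$ for every non-corner pair.

Give the indeterminates that occur in Step 2 the values
\[
x_e(t)=\begin{cases}g_e(t)&\text{if }e\subseteq Z\text{ and }G_e=1,\\ h_e(t)&\text{if }e\subseteq A\text{ and }H_e=1,\\ t_e&\text{if $e\in\cF$ is a corner pair}.\end{cases}
\]
Comparing \eqref{eq:system} with the recursion of Step 2 shows, by induction, that $\theta_e(t)=\tilde\theta_e(x(t))$ for all $e\subseteq A\cup Z$, after shrinking the ball if necessary. In particular,
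\begin{equation}\label{eq:corner}
g_e(t)-h_e(t)=(\tilde L_e-\tilde R_e)(x(t))\qquad\text{for every corner pair }e.
\end{equation}

\noindent\textbf{Step 5: the functions $x_e(t)$ satisfy no polynomial relation.}
If $e\in\cF$, the leading form of $x_e(t)$ is $t_e$. Otherwise, $e$ lies within $A$ or within $Z$, one of $g_e,h_e$ vanishes by \eqref{eq:system}, and $x_e(t)$ is the other. Its leading form is then $\pm Q_e$ by \eqref{eq:Q}. By Lemma~\ref{lem:alg}, it suffices to find a nonzero maximal minor in the Jacobian of the larger family
\[
\{t_e:e\in\cF,\ e\subseteq A\cup Z\}\ \cup\ \{Q_e:e\subseteq A\text{ or }e\subseteq Z\}.
\]
For each pair $uv$ within $A$ or within $Z$, choose a common $\cF_0$-neighbor $i(u,v)\in W$. By (b), we can do this so that, for fixed $v$, the nodes $i(u,v)$ are distinct. We match the function $t_e$ with the variable $t_e$, and the function $Q_{uv}$ with the variable $t_{\{i(u,v),v\}}$.

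List the functions $t_e$ first, followed by the $Q_{uv}$ grouped by increasing $v$. The functions $t_e$ involve no pair that meets $W$. The function $Q_{uv}$ involves no variable $t_{\{i,v'\}}$ with $i\in W$, $v'\in A\cup Z$ and $v'>v$. So the selected square submatrix is block triangular. Its first diagonal block is the identity, and the block of $v$ has entries
\[
\frac{\partial Q_{uv}}{\partial t_{\{i(u',v),v\}}}=\pm\,t_{\{i(u',v),u\}},
\]
where $u,u'<v$ range over the set, $A$ or $Z$, that contains $v$. Up to sign, these entries are zeros or pairwise distinct variables, and those with $u=u'$ are nonzero. The product of the diagonal entries therefore cannot cancel in the determinant. Hence the minor is a nonzero polynomial, as required.

\medskip
\noindent\textbf{Step 6: there are no other zeros.}
We check that $g_e\equiv0$ if and only if $G_e=0$, and that $h_e\equiv0$ if and only if $H_e=0$.
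\begin{itemize}
\item If $e\in\cF$, then both $g_e$ and $h_e$ have leading form $t_e$.
\item If $G_e=H_e=0$, then $e$ is tied. We have $g_e\equiv0$ by \eqref{eq:system}, and $h_e\equiv g_e$ by \eqref{eq:corner}.
\item If exactly one of $G_e,H_e$ is $0$, then the corresponding function vanishes by \eqref{eq:system}, and we need $g_e-h_e\not\equiv0$. For a non-corner pair, this follows from \eqref{eq:Q}. A corner pair of this kind is not tied, so $\tilde L_e-\tilde R_e$ is a nonzero rational function that is regular at $0$. Apply Step 5 to its numerator and use \eqref{eq:corner}.
\end{itemize}
Finitely many analytic functions on a ball, none of them identically zero, are simultaneously nonzero at some point $t$. At that point \eqref{eq:goal} holds, so $G$ and $H$ are confusable. \qed

\subsubsection{Proof of Theorem~\ref{thm:phase}}\label{pf:phase}

\noindent\textbf{Part (3) and the lower bound in (2).}
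Let $\tau\notin\{\sigma^*,\sigma^{*\dagger}\}$, and suppose that $\bbG(\sigma^*,q)$ and $\bbG(\tau,q)$ can be coupled so that the graphs are confusable with probability at least $1-\delta$. Take $K$ independent copies of the coupling. With probability at least $1-K\delta$, the two tuples of graphs admit a common tuple of covariance matrices. A rule cannot then recover both $\sigma^*$ and $\tau$, since $\{\sigma^*,\sigma^{*\dagger}\}$ and $\{\tau,\tau^\dagger\}$ are disjoint. If both of its failure probabilities are at most $0.1$, it follows that
\begin{equation}\label{eq:lecam}
K\delta\ge0.8.
\end{equation}
Proposition~\ref{prop:swap}, with nodes $2$ and $3$ exchanged, gives $\delta=0$ and proves (3). Proposition~\ref{prop:reverse} gives the lower bound in (2).

\medskip
\noindent\textbf{The lower bound in (1).}
Every DAG has a faithful Gaussian distribution \citep[Theorem~3.2]{sgs}. Markov equivalent DAGs are therefore confusable through a distribution that is faithful to both. Let $\tau=\tau_{2\to3}$, and let $H$ be the skeleton of $G\sim\bbG(\sigma^*,q)$ oriented according to $\tau$. By Lemma~\ref{lem:lock}(ii), $G$ and $H$ are Markov equivalent unless $2\to3$ is locked in $G$, which has probability at most $2q^2$. Thus \eqref{eq:lecam} gives $K^*\ge0.4q^{-2}$. This suffices for $p=3$.

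For $p\ge4$, let $m=\lfloor p/2\rfloor-1$. Draw the true ordering by exchanging each of the $m$ disjoint pairs $\{3,4\},\{5,6\},\dots$ in $\sigma^*$ independently with probability $1/2$. Let $J\sim\Bin(m,(1-q)^K)$ count those pairs that are nonadjacent in all $K$ graphs. Given the graphs, the ordering is uniform on $2^J$ possibilities. A rule recovers at most one of them, even if only faithful distributions are allowed. So a successful rule has
\[
0.9\le\bbE\,2^{-J}\le\exp\{-m(1-q)^K/2\},
\]
which implies $m(1-q)^K\le1/4$. Since $|\log(1-q)|\le2q$ and $(4m)^2\ge p$, we get $K\ge(\log p)/(4q)$.

\medskip
\noindent\textbf{The upper bound in (1).}
For $1/100\le q<1/2$, apply Theorem~\ref{thm:robust} and Proposition~\ref{prop:random} with $\ell=0$ and $\epsilon=0.1$. Now let $q<1/100$. For distinct $v,b\in S$, define
\begin{align*}
N(v,b)&=\bigl|\{k:\Theta^{(k),S}_{vb}\ne0\}\bigr|,\\
D(v,b)&=\sum_{a\in S\setminus\{v,b\}}\bigl|\{k:\Theta^{(k),S}_{va}\ne0\text{ and }\Theta^{(k),S}_{vb}\neq0\}\bigr|.
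\end{align*}
Call $v$ \emph{admissible} in $S$ if $N(v,b)\le1.2Kq$ and $D(v,b)\le1.5Kq^2(|S|-2)$ for all $b\in S\setminus\{v\}$. Modify the greedy rule so that it removes an admissible node, or an arbitrary node if there is none. It suffices to show that, with probability at least $0.9$, node $j$ is the only admissible node of $[j]$ for all $j\ge3$ and all parameter values. Fix $S=[j]$, and put
\[
d=j-2,\qquad r=\lfloor1/q\rfloor,\qquad\epsilon_j=e^{-cKq}+e^{-cKq^2d}.
\]
All exceptional events below depend only on the graphs.

\emph{Case 1: $v=j$.} For each $b$, we have $N(j,b)\sim\Bin(K,q)$. Given $N(j,b)$, we have $D(j,b)\sim\Bin(dN(j,b),q)$. By two applications of \eqref{eq:upper}, both inequalities hold for this $b$ except with probability at most $\epsilon_j$.

\emph{Case 2: $v<j-r$.} Take $b=j-r$. Formula \eqref{eq:prec} for $\Theta^{[j]}_{vb}$ has $r+1$ terms, which are nonzero independently with probabilities $q,q^2,\dots,q^2$. These probabilities sum to some $\mu\in[2q-q^2,2q]$. Exactly one term is nonzero with probability at least $\mu(1-\mu)\ge1.9q$, and then $\Theta^{[j]}_{vb}\neq0$. By \eqref{eq:lower}, $N(v,b)>1.2Kq$ except with probability at most $\epsilon_j$.

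\emph{Case 3: $j-r\le v<j$.} Let $Y_k$ count the nodes $a$ that lock $v\to j$ in $G^{(k)}$ and have no common child with $v$ in $[j-1]$. Lemma~\ref{lem:nocancel} gives $D(v,j)\ge\sum_kY_k$. There are fewer than $r$ possible common children, so
\[
\bbE Y_k\ge2dq^2(1-q)(1-q^2)^r\ge2dq^2(1-q)^2\ge1.9dq^2.
\]
Moreover, $Y_k=0$ unless $v\to j\in G^{(k)}$. It is at most the number of edges between $\{v,j\}$ and the other $d$ nodes of $[j]$, which is $\Bin(2d,q)$ and independent of the edge $v\to j$. Hence $\bbE Y_k^2\le q(2dq+4d^2q^2)$. By \eqref{eq:lower},
\[
\bbP\Bigl(\sum_kY_k\le1.5Kq^2d\Bigr)\le\exp\Bigl(-\frac{0.04\,Kq^2d}{1+2dq}\Bigr)\le\epsilon_j.
\]

Combining the three cases, the rule fails with probability at most
\[
\sum_{j=3}^p2j\epsilon_j\le2p^2e^{-cKq}+2\sum_{d\ge1}(d+2)e^{-cKq^2d}.
\]
This is below $0.1$ once $K\ge C(q^{-2}+q^{-1}\log p)$.

\medskip
\noindent\textbf{The upper bound in (2).}
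This argument applies to every $q<2/3$. For $\Sigma\in\cN(G)$ and $T\subseteq[p]$, we have $\Sigma_{T,T^c}=0$ if and only if $G$ has no edge between $T$ and $T^c$. One direction follows from the structural equations, and the other from \eqref{eq:imap}. In this case we call $T$ \emph{isolated}. The same observation shows that the connected components of a minimal I-map do not depend on the ordering.

Let $T$ be an isolated triple, so that $\Sigma_{TT}\in\cN(G[T])$ for the induced subgraph $G[T]$. For $v\in T$, let $\nu_v$ be the number of edges in a minimal I-map of $\Sigma_{TT}$ that places $v$ last. If $T=\{v,a,b\}$, then $\nu_v$ is the number of nonzero values among $\Sigma_{ab}$, $\Theta^T_{va}$ and $\Theta^T_{vb}$.

Now write $T=\{v,a,z\}$, where $z$ is last in $\sigma^*$. Then $\nu_z=|G[T]|$. A graph on three nodes has three, two or one components according as it has zero, one or at least two edges. Hence $\nu_v\ge\min(\nu_z,2)$.

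If $a$ locks $v\to z$, then $\nu_z=2$ and $\nu_v=3$. Indeed, $\Theta^T_{va}$ and $\Theta^T_{vz}$ are nonzero by Lemma~\ref{lem:nocancel} applied to $G[T]$. Also, $\Sigma_{az}=B_{az}\omega_a\ne0$ if $a$ is adjacent to $z$, and $\Sigma_{az}=B_{vz}\Sigma_{av}\ne0$ if $a$ is adjacent to $v$.

For each triple $T$, our rule declares as its last node a minimizer of $\sum_k\nu_v^{(k)}$ over $v\in T$, where the sum runs over the datasets in which $T$ is isolated. Fix $T$ and $v\ne z$, and let
\[
Y_k=\begin{cases}1&\text{if $T$ is isolated and $a$ locks $v\to z$ in }G^{(k)},\\-1&\text{if $T$ is isolated and }G^{(k)}[T]\text{ is complete},\\0&\text{otherwise}.\end{cases}
\]
For all parameter values, the sum for $v$ minus the sum for $z$ is at least $\sum_kY_k$. The $Y_k$ are independent, with mean
\[
\mu=(1-q)^{3(p-3)}\{2q^2(1-q)-q^3\}=(1-q)^{3(p-3)}q^2(2-3q)>0.
\]
By Hoeffding's inequality and a union bound, the last node of every triple is found correctly except with probability at most $p^3e^{-K\mu^2/2}$. These last nodes determine the ordering up to its first two entries. Thus $K^*\le\lceil2\mu^{-2}\log(10p^3)\rceil$, which gives the stated bound for $1/2\le q<2/3$. \qed

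\end{document}
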